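# Maybecast with an Unknown Request Probability: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maybecast problem of Karger and Minkoff, each client in an undirected network fixes a path to a root. Each client then uses its path independently with probability $p$, and we pay once for every edge used. We study how much is lost when the paths must be chosen without knowing $p$.

We show that every instance has a distribution over trees whose expected cost, for each $p$, is within a factor $3.786$ of the optimum for that $p$. The same distribution works for every nondecreasing concave edge cost. The best published factor is $16.95$, and no factor below $\gamma=3.591\ldots$ is possible, where $\gamma\ln\gamma=\gamma+1$.

When the spokes and the hub tree of the optimum are charged separately, we obtain exact thresholds. The threshold is $\gamma$ for the spokes and $\mathrm e=2.718\ldots$ for the hub tree, in each case allowing any constant factor on the other part.

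Finally, we compare fixed paths with the optimal Steiner tree on the active clients. We give examples that force a loss approaching $16/7$ when $p$ is known and $2\mathrm e$ when it is not. Our upper bounds are existence results, with no claim about running time.

## 1. Introduction

A network that distributes data along precomputed routes must choose those routes before it learns who wants the data. Karger and Minkoff [14] captured this in the *maybecast* problem, where the planner knows only how likely each client is to make a request. They gave a constant-factor approximation that gathers clients at hubs and joins the hubs to the root by a Steiner tree.

The right hubs depend on how popular the item is. A popular item calls for many hubs close to the clients. An unpopular one calls for few hubs and nearly direct routes. Karger and Minkoff therefore asked whether one set of paths can serve for every value of a common request probability $p$. Goel and Post [7, 8] showed that it can, up to a constant factor. We ask what the constant is, for a planner who may choose the paths at random.

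### 1.1. Overview of Results

Call a tree $H$ containing the root a *hub tree*. Let $B(H)$ be its length, and let $R(H)$ be the total distance from the clients to it. Routing every client to $H$ and then along $H$ costs at most $pR(H)+B(H)$. An *$(a,b)$-scheme* is a random choice of paths, made without knowledge of $p$, whose expected cost is at most
$$a\,pR(H)+b\,B(H)\qquad\text{for every } p \text{ and every } H.$$

Our main result (Theorem 4.2) is that for each $g>1$, every instance has an $(a,b)$-scheme supported on trees, with
$$a=\frac{g+1}{\ln g},\qquad b=\frac{\mathrm e\,(g+3)}{4}.\tag{1}$$
Balancing the two factors gives the ratio $3.786$ against the optimum (Corollary 4.3).

Two examples show that the least values of $a$ and $b$ in this family are best possible.

- At $g=\gamma$ we get $a=\gamma$. No smaller $a$ is possible, whatever $b$ is (Theorem 5.2).
- As $g\to1$ we get $b\to\mathrm e$. No $b<\mathrm e$ is possible, whatever $a$ is (Theorem 5.3).

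The first example also shows that $3.786$ is within $5.5\%$ of the best possible ratio. We do not close this last gap.

Section 6 gives two further examples, in which the benchmark is the expected length of an optimal Steiner tree on the active clients. The table collects the bounds on the worst-case ratios of expected costs.

| Planner | Benchmark | Lower bound | Upper bound |
|---|---|---|---|
| does not know $p$ | best paths for $p$ | $3.591$ | $3.786$ |
| does not know $p$ | Steiner tree on the active clients | $2\mathrm e>5.436$ | $11.35$ |
| knows $p$ | Steiner tree on the active clients | $16/7>2.285$ | $3$ (standard) |

The lower bounds hold for randomized planners with unlimited computation. The upper bounds for unknown $p$ hold in expectation for each $p$. We do not claim that one fixed tree attains them for all $p$.

### 1.2. Related Work

Goel and Estrin [6] introduced the problem of finding one tree that is good for all concave costs, and obtained a logarithmic ratio. Goel and Post achieved a constant, first with a distribution over trees [7] and then with a single tree [8]. Their ratio is $16.95$ if running time is ignored. We know of no better published bound for distributions. They also asked for lower bounds [8]. The closest published one we know is the gap $1+1/\sqrt2$ of Foos, Held and Spitzley [4], which involves only the Steiner and shortest-path objectives.

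We borrow several tools.

- Moving aggregated demand back to random clients, so that expected demands are preserved, comes from [10, 11].
- The depth-first rounding in Lemma 3.1, with its $m/2$ imbalance bound, appears in Perner [16] and has a precursor in [15].
- Obtaining a distribution over trees by duality is the approach of [7].
- Randomized doubling, with its factor $\mathrm e$, was applied to nested Steiner trees in [2].
- The constant $\gamma$ and the random geometric sequence behind it come from linear search [13] and minimum latency [9].

In the last two problems, turning around is free. In ours, each turn requires regrouping demand along a hub tree, and that cost must be paid without raising $\gamma$. The potential argument of Section 3.3 does this, and it is the main new ingredient.

Three of our examples embed the standard lower-bound arguments for online bidding [3] and linear search [13] in a network. The graph in Section 5.3 resembles the diamond graphs of [12] and iterates a two-level cycle of the kind used in [1]. Sampling bounds against the Steiner tree of the active clients appear in [5, 11].

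## 2. Preliminaries

This section fixes notation and recalls why arbitrary flows may be used in place of paths. We write $e$ for an edge and $\mathrm e$ for the base of natural logarithms.

### 2.1. Problem Statement

**Input:** A connected undirected graph with edge lengths $l_e>0$, a root $r$, and $N$ clients, of which $w_v$ are at vertex $v$.

**Output:** A *scheme*, meaning a probability distribution over *path systems*. A path system assigns to each client a simple path to $r$.

Let $x_e$ be the number of paths of a system $\mathcal P$ that use $e$. For a nondecreasing concave $f$ with $f(0)=0$, put
$$f(\mathcal P)=\sum_e l_e f(x_e),\qquad \mathrm{OPT}_f=\min_{\mathcal P}f(\mathcal P).$$
The maybecast cost for $p\in(0,1]$ is given by $f_p(x)=1-(1-p)^x$, with $f_p(0)=0$. We write $\mathrm{OPT}_p$ for its optimum. We also use the *price functions* $\pi_M(x)=\min\{x,M\}$. On integers, $f_p\le p\,\pi_{1/p}$.

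For a hub tree $H$ we have $R(H)=\sum_v w_v\,d(v,H)$, where $d$ is the shortest-path distance. Since $\mathrm{OPT}_p\le pR(H)+B(H)$, a scheme within a factor $\alpha$ of $\mathrm{OPT}_p$ for all $p$ is an $(\alpha,\alpha)$-scheme.

### 2.2. Flows and Trees

From here through Section 3, fix a finite combination $f=\sum_M\nu_M\pi_M$ with $\nu_M\ge0$.

A *flow from $y$ to $y'$* is a real-valued flow $\phi$ with net outflow $y_v-y'_v$ at each vertex $v\ne r$. The root is unconstrained. The cost of the flow is $\sum_e l_ef(|\phi_e|)$. Since $f$ is nondecreasing and subadditive, a sum of flows costs at most the sum of their costs.

The next lemma is a form of [14, Theorem 2.1].

**Lemma 2.1.** *For every flow from $w$ to $0$, some path system that forms a tree costs no more.*

*Proof.* Suppose the support contains a cycle, and push $t$ units around it. On the maximal interval around $t=0$ in which no edge changes direction, the cost is concave and nonnegative. This interval has a finite endpoint, and the cost is minimized at a finite endpoint. There, some edge leaves the support. Repeat until the support is a forest. Conservation then forces the flow to be the routing of all clients along a tree. □

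## 3. Tools for the Construction

We route demand in packets, and change the packet size by passing through hub trees. This section bounds the cost of one change and introduces a potential that adds these costs up.

### 3.1. Regrouping packets

A *placement of size $m>0$* is a random vector $y$ whose entries are nonnegative multiples of $m$, with $\mathbf E\,y=w$. The vector $w$ is itself a placement of size $1$. Let $u(m)=f(m)/m$. By concavity, $f(x)\le u(m)\,x$ whenever $x$ is a nonnegative multiple of $m$.

**Lemma 3.1.** *Let $y$ be a placement of size $m$, let $H$ be a hub tree, and let $m'>0$. There is a placement $y'$ of size $m'$ and a random flow from $y$ to $y'$ with expected cost at most*
$$\big(u(m)+u(m')\big)R(H)+f(m'/2)\,B(H).$$

*Proof.* Extend $H$ to a spanning tree by shortest paths to $H$. Let $V_e$ be the set of vertices below the tree edge $e$. Then $\sum_{e\notin H}l_e\,w(V_e)=R(H)$, where the sum is over tree edges.

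Lay intervals of lengths $y_v$ end to end, in depth-first order. Mark the points of a uniformly shifted copy of $m'\mathbb Z$. Let $y'_v$ be $m'$ times the number of marks in the interval of $v$. Then $\mathbf E[y'\mid y]=y$. Sending $\phi_e=y(V_e)-y'(V_e)$ up each tree edge gives a flow from $y$ to $y'$.

For $e\notin H$ we have
$$f(|\phi_e|)\le u(m)\,y(V_e)+u(m')\,y'(V_e).$$
Taking expectations and summing gives the first term.

For $e\in H$, condition on $y$. The vertices of $V_e$ occupy one interval, of length $(k+\theta)m'$ with $k$ an integer and $0\le\theta<1$. So $|\phi_e|$ equals $\theta m'$ with probability $1-\theta$, and $(1-\theta)m'$ otherwise. Its mean is $2\theta(1-\theta)m'\le m'/2$. Jensen's inequality gives the second term. □

### 3.2. A value function

A *plan* consists of a size $m$, a placement $y$ of that size, and a random flow $\phi$ from $w$ to $y$. For $\rho\ge0$ define
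$$W(\rho)=\inf_{\text{plans}}\ \big(\mathbf E\,\mathrm{cost}(\phi)+\rho\,u(m)\big).$$
Informally, $W(\rho)$ is the cost of forming packets and then moving the demand a total distance $\rho$. As an infimum of nondecreasing affine functions, $W$ is concave and nondecreasing. The plan that does nothing gives $W(0)=0$.

**Lemma 3.2.** *Some tree $T$ has $f(T)\le W(R(\{r\}))$. Moreover, for every hub tree $H$, every $\rho\ge0$ and every $m>0$,*
$$W(\rho)-W(R(H))\le\big(R(H)+\rho\big)u(m)+B(H)f(m/2).\tag{2}$$

*Proof.* Given a plan of size $m$, send its packets to $r$ along a shortest-path tree. This adds at most $u(m)R(\{r\})$ to the expected cost. Lemma 2.1 now gives the first claim, since there are finitely many trees.

For the second, take a plan that nearly attains $W(R(H))$ and regroup it to size $m$ by Lemma 3.1. The resulting plan bounds $W(\rho)$. □

### 3.3. A potential

Fix $g>1$ and put
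$$\kappa=\ln g,\qquad \Lambda=\int_0^1g^s\,ds=\frac{g-1}{\kappa},\qquad a=\frac{g+1}{\kappa},\qquad C=\frac{g+3}{4}>1.$$
Our potential is a geometric average of $W$:
$$P(R)=\int_0^1W(g^sR)\,ds.$$
It satisfies $P(0)=0$ and $P\ge W$.

Let $0\le R<R'$ and $\Delta=R'-R$. We will bound $P(R')-P(R)$ by a fraction $c$ of one instance of (2). Choose $c\in(0,1]$ so that
$$cR+R'\int_0^{1-c}g^s\,ds=\Lambda R.\tag{3}$$
If $R=0$, take $c=1$. If $R>0$, the left side exceeds $\Lambda R$ at $c=0$ and is below it at $c=1$, so a solution with $0<c<1$ exists. Now set
$$\rho=\frac{R'}{c}\int_{1-c}^1g^s\,ds,\qquad S=c(R+\rho)=\Lambda\Delta+2cR,$$
where the last equality follows from (3).

**Lemma 3.3.** $P(R')-P(R)\le c\,\big(W(\rho)-W(R)\big)$.

*Proof.* Jensen's inequality gives $\int_{1-c}^1W(g^sR')\,ds\le cW(\rho)$. It remains to show
$$cW(R)+\int_0^{1-c}W(g^sR')\,ds\le P(R).\tag{4}$$
Both sides vanish if $R=0$, so let $R>0$.

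Put $Y(s)=g^sR$. Put $X(s)=R$ for $s<c$ and $X(s)=g^{s-c}R'$ for $s\ge c$. By (3), $X$ and $Y$ have equal integrals over $[0,1]$. On $[0,c)$ we have $X\le Y$. On $[c,1]$ the ratio $X/Y$ is constant, so $X\ge Y$ there.

Let $W'$ be the right derivative of $W$, which is nonincreasing. On both intervals,
$$W(X(s))-W(Y(s))\le W'(Y(s))\,\big(X(s)-Y(s)\big)\le W'(Y(c))\,\big(X(s)-Y(s)\big).$$
The right side integrates to zero, which proves (4). □

The next lemma shows that $S$ falls short of $a\Delta$ by enough to pay for regrouping.

**Lemma 3.4.** $\displaystyle S\le a\Delta\cdot\frac{2(C-c)}{2C-c}$.

*Proof.* We first show
$$2cR\le\frac{4C(1-c)}{\kappa(2C-c)}\,\Delta.\tag{5}$$
Both sides vanish if $R=0$. Otherwise put $\xi=\kappa c$ and $\eta=\kappa(1-c)$, which are both positive. Equation (3) reads $\xi R+(\mathrm e^\eta-1)R'=(\mathrm e^{\xi+\eta}-1)R$, and rearranges to
$$\frac{\Delta}{R}=\xi+\frac{\mathrm e^\xi-1-\xi}{1-\mathrm e^{-\eta}}.$$
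We use the bounds
$$\mathrm e^\xi-1-\xi\ge\frac{\xi^2}{2}\Big(1+\frac\xi3\Big),\qquad \frac1{1-\mathrm e^{-\eta}}=\frac12+\frac12\coth\frac\eta2\ge\frac1\eta\Big(1+\frac\eta2\Big).$$
Since $(1+\xi/3)(1+\eta/2)\ge1+\kappa/3$, they give
$$\frac\Delta R\ge\xi+\frac{\xi^2}{2\eta}\Big(1+\frac\kappa3\Big)=\frac{\kappa c}{1-c}\Big(1-c\cdot\frac{3-\kappa}{6}\Big).$$

The function $(3-\kappa)(\mathrm e^\kappa+3)$ equals $12$ at $\kappa=0$. Its derivative is $(2-\kappa)\mathrm e^\kappa-3\le\mathrm e-3<0$. Hence $(3-\kappa)/6\le2/(g+3)=1/(2C)$, and (5) follows.

Finally, using $g-1+4C=2(g+1)$,
$$\frac S\Delta\le\frac{(g-1)(2C-c)+4C(1-c)}{\kappa(2C-c)}=\frac{2(g+1)(C-c)}{\kappa(2C-c)}.\qquad\square$$

**Corollary 3.5.** *If $H$ is a hub tree with $B(H)>0$, and $R'>R=R(H)$, then*
$$P(R')-P(R)\le\sum_M\nu_M\min\big\{a(R'-R),\ CM\,B(H)\big\}.$$

*Proof.* Write $B=B(H)$ and take $m=S/((C-c)B)$. By Lemma 3.3 and (2),
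$$P(R')-P(R)\le S\,u(m)+cB\,f(m/2)=\sum_M\nu_M\Big[S\min\{1,M/m\}+cB\min\{m/2,M\}\Big].$$
Each bracket is at most $M(S/m+cB)=CMB$. It is also at most
$$S+\frac{cBm}{2}=S\cdot\frac{2C-c}{2(C-c)},$$
which is at most $a\Delta$ by Lemma 3.4. □

## 4. A random tree for every probability

We now apply Corollary 3.5 along a sequence of hub trees of geometrically decreasing length. Duality then removes the dependence on $f$. Throughout this section, $a$ and $b=\mathrm eC$ are as in (1).

### 4.1. Choosing the hub trees

**Lemma 4.1.** *Let $M_i>0$, hub trees $H_i$ and weights $\nu_i\ge0$ be given for finitely many $i$. Some tree $T$ satisfies*
$$\sum_i\nu_i\,\pi_{M_i}(T)\le\sum_i\nu_i\big(aR(H_i)+bM_iB(H_i)\big).$$

*Proof.* Let $f=\sum_i\nu_i\pi_{M_i}$. Draw $U$ uniformly from $[0,1)$, and call the numbers $\mathrm e^{h+U}$, $h\in\mathbb Z$, *budgets*. For each budget, consider the least value of $R(H)$ over hub trees whose length is within that budget. Large budgets give $0$ and small budgets give $R(\{r\})$. List the distinct values as
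$$0=R_0<R_1<\dots<R_n=R(\{r\}).$$

For $k<n$, let $t_k$ be the smallest budget giving $R_k$. Each $t_k$ is at most $1/\mathrm e$ times the previous one, and $R_k$ is attained by a hub tree with length in $(0,t_k]$. By Lemma 3.2 and Corollary 3.5, the tree $T$ minimizing $f$ satisfies
$$f(T)\le P(R_n)\le\sum_i\nu_i\sum_{k<n}\min\{a(R_{k+1}-R_k),\ CM_it_k\}.$$

Fix $i$. If $H_i=\{r\}$, the inner sum is at most $aR_n=aR(H_i)$. Otherwise let $\bar t$ be the smallest budget that is at least $B(H_i)$, and let $R_j\le R(H_i)$ be the value it gives. Use the first entry of the minimum for $k<j$ and the second for $k\ge j$. The inner sum is then at most
$$aR(H_i)+CM_i\cdot\frac{\mathrm e}{\mathrm e-1}\,\bar t.$$
Since $\mathbf E\,\bar t=(\mathrm e-1)B(H_i)$, averaging over $U$ proves the lemma. □

### 4.2. Performance of the random tree

**Theorem 4.2.** *For every instance and every $g>1$, there is a distribution over trees $T$ such that*
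$$\mathbf E\,\pi_M(T)\le aR(H)+bM\,B(H)$$
*for all $M>0$ and all hub trees $H$. This distribution is an $(a,b)$-scheme.*

*Proof.* Consider a finite zero-sum game. One player picks a tree $T$, and the other picks a hub tree $H$ and an integer $M\in\{1,\dots,N\}$. The first player pays $\pi_M(T)-aR(H)-bMB(H)$.

By Lemma 4.1, every mixed strategy of the second player has a reply with nonpositive expected payment. The minimax theorem gives a distribution satisfying the claim for these integers $M$.

Loads are integers between $0$ and $N$. Hence $\mathbf E\,\pi_M(T)$ vanishes at $M=0$, is affine between consecutive integers, and is constant for $M\ge N$. The claim therefore holds for all real $M>0$. Taking $M=1/p$ and using $f_p\le p\,\pi_{1/p}$ shows that we have an $(a,b)$-scheme. □

**Corollary 4.3.** *Every instance has a distribution over trees with $\mathbf E f(T)\le3.786\,\mathrm{OPT}_f$ for every nondecreasing concave $f$ with $f(0)=0$. In particular, this holds for every $f_p$.*

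*Proof.* Take $g=2.57$, so that $a<3.7822$ and $b<3.7853$.

On $\{0,\dots,N\}$ we can write $f=\sum_{M=1}^N\nu_M\pi_M$ with $\nu_M\ge0$. By Lemma 2.1, some tree $T^*$ attains $\mathrm{OPT}_f$. Its edges of load at least $M$, together with $r$, form a hub tree $H_M$ with
$$R(H_M)+M\,B(H_M)\le\pi_M(T^*).$$
Apply Theorem 4.2 to each pair $(M,H_M)$, and sum with weights $\nu_M$. □

## 5. Limits on the two factors

This section shows that neither $a<\gamma$ nor $b<\mathrm e$ can be guaranteed. Both examples have $n$ levels, each suited to one value of $p$, and a solution must choose a sequence of levels.

### 5.1. A bidding inequality

Fix $\beta>1$ and $n\ge1$. Let $\omega_j=\beta^{1-j}-\beta^{-j}$ for $1\le j<n$, and let $\omega_n=\beta^{1-n}$. Then
$$\sum_{j>i}\omega_j=\beta^{-i}\quad(0\le i<n),\qquad Z:=\sum_j\omega_j\beta^j=n(\beta-1)+1.$$
Taking $\beta$ close to $1$ and then $n$ large makes $Z$ arbitrarily large and $(n\ln\beta)/Z$ arbitrarily close to $1$.

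For an integer sequence $0=i_0<i_1<\dots<i_s=n$, define
$$X_j=\sum_{t\ge1:\ i_{t-1}<j}\beta^{i_t},\qquad Y_j=\sum_{t\ge1:\ i_t<j}\beta^{i_t}.$$

**Lemma 5.1.** *Every such sequence satisfies*
$$\sum_j\omega_jX_j\ge\mathrm e\,n\ln\beta\qquad\text{and}\qquad\sum_j\omega_j(X_j+Y_j)\ge\gamma\,n\ln\beta-1.$$

*Proof.* Put $z_t=\beta^{i_t-i_{t-1}}$. Exchanging sums gives $\sum_j\omega_jX_j=\sum_tz_t$ and $\sum_j\omega_jY_j=s-1$. Also $\sum_t\ln z_t=n\ln\beta$. Now use the tangent inequalities $z\ge\mathrm e\ln z$ and $z+1\ge\gamma\ln z$. □

### 5.2. Cost of the spokes

**Theorem 5.2.** *For every $a<\gamma$ and every $b$, some instance has no $(a,b)$-scheme. Consequently, no ratio below $\gamma$ against $\mathrm{OPT}_p$ can be guaranteed for all $p$.*

*Proof.* We may assume $a,b\ge0$. Take $N=q^n$ *sites*, each holding one client. Partition them into nested *clusters*, with $q^i$ sites in each cluster of level $i$, for $0\le i\le n$. Give each cluster of level $i\ge1$ a *center*, joined to each of its sites by an edge of length $\beta^i$. The root is the center of level $n$. Put $p_j=q^{1/2-j}$.

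Join each center of level $j<n$ to the root through one of its sites, and for $j=n$ take the root alone. This gives a hub tree $H_j$ with
$$R(H_j)\le N\beta^j,\qquad B(H_j)\le2\beta^nN/q^j=2\beta^nq^{-1/2}\,p_jN.$$

Fix a path system. A client's *$j$-prefix* is its path up to the first center of level at least $j$. All sites on this prefix lie in the client's cluster of level $j-1$. So each edge lies on at most $q^{j-1}$ of the $j$-prefixes. An edge on $k$ of them is used with probability at least
$$kp_j(1-kp_j)\ge kp_j(1-q^{-1/2}).$$
The cost at $p_j$ is therefore at least $(1-q^{-1/2})p_j$ times the total length of the $j$-prefixes.

Along one path, let $i_1<\dots<i_s=n$ be the successive record levels of the centers visited. The $j$-prefix enters and leaves each record center of level below $j$, and enters the next one. Its length is thus at least $X_j+Y_j$.

Divide the cost at $p_j$ by $p_jN$, and sum with weights $\omega_j$. By Lemma 5.1, an $(a,b)$-scheme must satisfy
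$$(1-q^{-1/2})(\gamma\,n\ln\beta-1)\le aZ+2b\beta^nq^{-1/2}.$$
This fails for suitable $\beta$ and $n$ and large $q$. □

### 5.3. Cost of the hub tree

**Theorem 5.3.** *For every $b<\mathrm e$ and every $a$, some instance has no $(a,b)$-scheme.*

*Proof.* Level $1$ consists of one edge of length $\beta$, from the root to a vertex of level $1$. For $i<n$, add beside each edge of level $i$ a parallel path of $q$ equal edges, with $\beta$ times the total length. These edges are its *children*. The new edges and vertices have level $i+1$. The edges of level $j$ form a path $H_j$ of length $\beta^j$ through $r$ and all vertices of level at most $j$.

Place $Q^{2(n-i)+2}$ clients at each vertex of level $i$, and put $p_j=Q^{-2(n-j)-1}$. Then $p_jw_v\ge Q$ at levels up to $j$, and $p_jw_v\le1/Q$ at higher levels. With the graph fixed, $p_jR(H_j)\to0$ as $Q\to\infty$.

Fix a path system. At each vertex $v\ne r$, select the path used by the most clients of $v$. Let $E_j$ be the union of the paths selected at levels up to $j$, so that $E_1\subseteq\dots\subseteq E_n$. If the graph has $K$ simple paths, the cost at $p_j$ is at least $(1-\mathrm e^{-Q/K})\,l(E_j)$.

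Say that $E_j$ *bridges* an edge if it connects the ends of that edge using only the edge and its descendants. We need two facts.

1. $E_1$ bridges the edge of level $1$. For $j\ge2$, the set $E_j$ bridges all but at most one child of each edge of level $j-1$. Indeed, a vertex of level $j$ between two unbridged children would have no path to $r$ in $E_j$.
2. If $E_j$ bridges an edge that it does not contain, then that edge has children and $E_j$ bridges all of them.

Let $e_1$ be the edge of level $1$, and let $e_{i+1}$ be a uniformly random child of $e_i$. Since $e_i$ is uniform on $H_i$,
$$l(E_j)=\mathbf E\sum_{i:\ e_i\in E_j}\beta^i.$$

By the first fact, with probability at least $1-n/q$, every $E_j$ bridges $e_j$. On this event, the second fact gives for each $j$ an index $i(j)\ge j$ with $e_{i(j)}\in E_j$. Set $i_0=0$ and $i_t=i(i_{t-1}+1)$, stopping at $n$. Then $e_{i_t}\in E_j$ whenever $i_{t-1}<j$, so the sum inside the expectation is at least $X_j$. By Lemma 5.1,
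$$\sum_j\omega_j\,l(E_j)\ge(1-n/q)\,\mathrm e\,n\ln\beta.$$

If $(a,b)$-schemes existed for all $Q$, we would obtain $(1-n/q)\,\mathrm e\,n\ln\beta\le bZ$. This fails for suitable $\beta$ and $n$ and large $q$. □

## 6. Competing with the active set

We now compare fixed paths with a planner who sees the requests. Let $\mathrm{ST}_p$ be the expected length of an optimal Steiner tree on $r$ and the active clients. We first record the upper bounds that follow from the sampling argument of [11].

**Lemma 6.1.** *For every $p$, we have $\mathrm{OPT}_p\le3\,\mathrm{ST}_p$, and the distribution of Corollary 4.3 has expected cost at most $11.35\,\mathrm{ST}_p$.*

*Proof.* Let $H$ be an optimal Steiner tree on $r$ and a random active set $A$, so that $\mathbf E\,B(H)=\mathrm{ST}_p$. By independence,
$$p\,\mathbf E\,R(H)\le\mathbf E\sum_{i\in A}d\big(i,(A\setminus\{i\})\cup\{r\}\big).$$
A tour around $H$ bounds the sum by $2B(H)$. Hence $\mathrm{OPT}_p\le3\,\mathrm{ST}_p$, and an $(a,b)$-scheme costs at most $(2a+b)\,\mathrm{ST}_p$. □

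Both examples below give every small set of clients its own Steiner vertices. A planner who sees the requests can pick the right ones, whereas fixed paths rarely meet at them.

### 6.1. Unknown probability

**Theorem 6.2.** *For every $\alpha<2\mathrm e$, there is an instance in which every scheme has expected cost above $\alpha\,\mathrm{ST}_p$ for some $p$.*

*Proof.* Take the sites and clusters of Theorem 5.2 with $q=K^3$, where $K\ge2$. Let the root be one of the sites. For each cluster of level $i\ge1$ and each nonempty set of at most $K$ of its sites, add a center of level $i$, joined to those sites by edges of length $\beta^i$. Put $p_j=K/q^j$.

To bound $\mathrm{ST}_{p_j}$, split the active clients of each cluster of level $j$ into as few groups of size at most $K$ as possible. Connect each group through its center of level $j$, and join one member to $r$ at cost at most $2\beta^n$. The expected number of groups is at most $p_jN/K+N/q^j=2p_jN/K$. Therefore
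$$\mathrm{ST}_{p_j}\le p_jN(\beta^j+4\beta^n/K).$$

Fix a path system, and consider the $(1-1/q)N$ clients outside the root's cluster of level $n-1$. Each of their paths passes through a center of level $n$. Extend each $j$-prefix by one edge, to the next site. It now enters and leaves each of its record centers, so its length is at least $2X_j$.

A center on such a prefix is entered from the client's own cluster of level $j-1$, and it is adjacent to at most $K$ clusters of that level. So an edge lies on at most $Kq^{j-1}=1/(Kp_j)$ extended prefixes. Arguing as in Theorem 5.2, a ratio of $\alpha$ for all $p_j$ requires
$$(1-1/K)(1-1/q)\cdot2\mathrm e\,n\ln\beta\le\alpha\,(Z+4\beta^n/K).$$
This fails for suitable $\beta$ and $n$ and large $K$. □

### 6.2. Known probability

**Theorem 6.3.** *For every $\alpha<16/7$, there are an instance and a probability $p$ with $\mathrm{OPT}_p>\alpha\,\mathrm{ST}_p$.*

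*Proof.* Let $\mu\approx1.594$ be the positive solution of $1-\mathrm e^{-\mu}=\mu/2$. Take $k$ clusters of $n$ clients, with each client at its own vertex, and put $p=\mu/n$.

For each nonempty set $D$ of at most $\sqrt n$ clients, add a *gadget* with its own new vertices:

- a top vertex, joined to $r$ by an edge of length $4$;
- for each cluster meeting $D$, a middle vertex, joined to the top by an edge of length $1$;
- an edge of length $3$ from each client of $D$ to the middle vertex of its cluster.

Fix $k$ and let $n\to\infty$. Let $A$ be the active set, and note that $|A|$ has bounded second moment. If $1\le|A|\le\sqrt n$, the gadget of $A$ connects it to the root. Otherwise, length $8|A|$ suffices. Hence
$$\mathrm{ST}_p\le k(3\mu+1-\mathrm e^{-\mu})+4+o(1)=\tfrac72\mu k+4+o(1).$$

Now fix a path system. Cut each path at client vertices into *hops*, each of which lies in one gadget. Call a client *local* if its first hop ends in its own cluster. The first hop has length $6$ for a local client and $8$ for any other.

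The path of a local client leaves its cluster in a later hop. The first such hop begins with two edges of total length $4$, which we call the client's *exit*. Since the path is simple, the exit shares no edge with the client's first hop.

A *clash* occurs if the gadget containing an active client's first hop or exit also contains another active client. This has probability at most $knp\cdot2\sqrt n\,p=o(1)$.

Take the first hops of all active clients. Add the exit of one active local client from each cluster that has one. Let $L\le12|A|$ be the sum of the lengths of these pieces. If there is no clash, the pieces are edge-disjoint, because exits from different clusters use different middle vertices. By Cauchy–Schwarz, the expected cost is at least $\mathbf E\,L-o(1)$, uniformly over path systems.

If a fraction $y$ of a cluster is local, the cluster contributes to $\mathbf E\,L$ at least
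$$6\mu y+8\mu(1-y)+4(1-\mathrm e^{-\mu y}).$$
By concavity, $1-\mathrm e^{-\mu y}\ge y(1-\mathrm e^{-\mu})=\mu y/2$, so this is at least $8\mu$. Thus $\mathrm{OPT}_p\ge8\mu k-o(1)$. Taking $k$ large proves the theorem. □

## 7. Conclusion

For a planner who may randomize, not knowing the request probability costs a worst-case factor between $3.591$ and $3.786$. The thresholds for the spokes and for the hub tree are exactly $\gamma$ and $\mathrm e$.

We suspect that the overall factor is $\gamma$. To prove this, it would suffice to lower the hub factor at $a=\gamma$ from our $4.48$ to $\gamma$. It is also open whether a single tree can do as well as a distribution, and the two comparisons in Section 6 are not yet tight.
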